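\documentclass[12pt]{amsproc}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Routine}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\lo}{\underline{M}}
\newcommand{\up}{\overline{M}}
\newcommand{\short}{\texttt{shortest}}

\title[Modulus with an optimal number of shortest walks]{Computing modulus on graphs with an optimal number of shortest walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

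\begin{document}
\begin{abstract}
We determine how many shortest-walk computations are needed to approximate the $p$-modulus of a family of walks on a large graph, with relative error $\ep$. If $s$ walks carry the modulus and minimal walks cross each edge at most $W$ times, our algorithm stops with a certified answer after $O_p(Ws\,\ep^{-1}\log\log|E|)$ of them, without knowing $s$ or $W$. We prove this under a weaker hypothesis, for which we show that no deterministic algorithm does better, even as regards the double logarithm.
\end{abstract}
\maketitle

\section{Introduction}

Modulus measures how rich a family of curves is. It comes from the work of Ahlfors and Beurling in function theory, and was carried over to graphs by Duffin \cite{duffin} and Schramm \cite{schramm}, among others. Albin, Darabi Sahneh, Goering and Poggi-Corradini \cite{adgp} studied it for an arbitrary family $\Ga$ of walks, and showed how to compute it from a routine that finds shortest walks in $\Ga$. Their {\sf basic algorithm} keeps a subfamily $\Ga'$, initially empty, together with its extremal density $\rho$. It adds a $\rho$-shortest walk $\ga$ to $\Ga'$ for as long as $\ell_\rho(\ga)^p<1-\ep$. Their main result \cite[Theorem 9.1]{adgp} says that this process ends, that then
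\begin{equation}\label{eq:goal}
(1-\ep)\Mod_p(\Ga)\le\Mod_p(\Ga')\le\Mod_p(\Ga),
\end{equation}
and that $\rho$ is within relative distance $O_p(\ep^{\min\{1/p,\,1-1/p\}})$ of the extremal density. The proof bounds the number of steps only by the cardinality of an essential subfamily. The aim in \cite{adgp} was a method that is fast when a few walks carry the modulus, and Albin and Poggi-Corradini \cite{ap} later proved that $|E|$ walks always do.

In this paper we obtain \eqref{eq:goal}, and a sharper estimate for the density, after at most
\begin{equation}\label{eq:count}
\min\left\{\left\lceil\frac{6q|E|}{\ep}\right\rceil,\ C_p\,\frac{Ws}{\ep}\log\log(16|E|)\right\},\qquad q=\frac p{p-1},
\end{equation}
iterations of a new algorithm, each of which computes two shortest walks. Here $W$ is the largest number of times that a minimal walk crosses an edge. The parameter $s$ is at most the number of walks needed to carry the modulus, and can be much smaller. We then show that the second term of \eqref{eq:count} is optimal for deterministic algorithms on large graphs, jointly in $W$, $s$, $\ep$ and $|E|$. The double logarithm is the cost of knowing when to stop: a good subfamily is found after $O(qWs/\ep)$ steps, and this is optimal even for randomized algorithms. The basic algorithm obeys neither of the two bounds in \eqref{eq:count}.

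The closest earlier results come from convex optimization. By duality, the basic algorithm is the fully corrective Frank--Wolfe method. For $p=2$, the standard analysis \cite{jaggi} gives $O(\Mod_2(\Ga)D^2/\ep)$ steps, where $D$ is the diameter of the set of multiplicity vectors. Garber and Wolf \cite{gw} regularize the linear step, and for $0$--$1$ vectors they replace $D$, in the leading term, by the diameter of a set of vectors that represents the optimum. Neither quantity is bounded in terms of $W$ and $s$. There are also linear rates in terms of the facial structure of the polytope \cite{gw,garber}. Cutting-plane methods \cite{vaidya} use $O_p(|E|\log(|E|/\ep))$ shortest walks, a bound that is better than \eqref{eq:count} for very small $\ep$ but gains nothing from small $s$. Lower bounds in related models, with other parameters, are in \cite{ky,lan}.

Several of our ingredients are borrowed. For $p=2$ and $W=1$, the densities in our first routine are essentially the regularized queries of \cite{gw}; see also greedy load balancing \cite{awerbuch}. Discarding the small coefficients of a sparse nonnegative solution is an idea used by Bhaskara, Suresh and Zadimoghaddam \cite{bsz}. Dividing a step by its largest entry, and growing a density from a tiny uniform one, follow Garg and K\"onemann \cite{gk}. To our knowledge, the stopping time \eqref{eq:count} and the two lower bounds are new.

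After fixing notation, we draw some consequences from the Karush--Kuhn--Tucker conditions. We then present and analyze the algorithm, prove the lower bounds, and end with examples.

\section{Notations and Definitions}

Throughout, $G=(V,E)$ is a finite simple graph, $\Ga$ is a non-empty family of non-constant walks, $0<\ep<1$, $1<p<\infty$ and $q=p/(p-1)$. Thus $(p-1)(q-1)=1$ and $p(q-1)=q$. Powers, products and inequalities of vectors are taken entrywise, and a number added to a vector is added to each entry. The letter $C$ denotes constants that depend only on $p$.

The {\sf multiplicity vector} $x_\ga\in\mathbb N_0^E$ counts how often $\ga$ crosses each edge. For a {\sf density} $\rho\in[0,\infty)^E$ put $\ell_\rho(\ga)=\langle x_\ga,\rho\rangle$ and $L_\rho(\Ga)=\inf_{\ga\in\Ga}\ell_\rho(\ga)$. The density is {\sf admissible} if $L_\rho(\Ga)\ge1$, and
\[
\Mod_p(\Ga)=\min\{\|\rho\|_p^p:\rho\text{ admissible}\}.
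\]
The unique minimizer $\rho^\star$ is the {\sf extremal density}. Algorithms know $G$, but have access to $\Ga$ only by {\sf calls} to $\short(\rho)$, which returns some $\ga\in\Ga$ with $\ell_\rho(\ga)=L_\rho(\Ga)$.

Say that $\ga$ {\sf dominates} $\ga'$ if $x_\ga\ge x_{\ga'}$. A walk of $\Ga$ is {\sf minimal} if it dominates no walk of $\Ga$ with a different vector. The minimal walks have finitely many vectors, and every walk of $\Ga$ dominates one of them \cite[Theorem 7.2]{adgp}.

\begin{definition}
Let $w(\ga)=\max_e x_\ga(e)$. The {\sf width} $W$ of $\Ga$ is the maximum of $w$ over the minimal walks.
\end{definition}

If $\rho>0$ on every edge, then $\ga=\short(\rho)$ is minimal, so $w(\ga)\le W$. Connecting families have $W=1$, and the ``via'' families of \cite{adgp} have $W\le2$.

\begin{definition}\label{def:size}
For $p\ge2$, the {\sf size} of $\Ga$ is $s=\lceil\|\rho^\star\|_1\rceil$. For $p<2$, it is the least integer $s\ge\|\rho^\star\|_1$ such that some subfamily of at most $s$ walks has modulus at least $(1-\ep/2)\Mod_p(\Ga)$.
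\end{definition}

\begin{remark}\label{rem:flower}
In examples we describe families by vectors. Glue $N$ triangles at one vertex, and assign to a nonzero $x\in\mathbb N_0^N$ a closed walk that circles the $i$th triangle $x_i$ times. Lengths depend only on the sums of $\rho$ over the triangles, and for given sums $\|\rho\|_p$ is least when $\rho$ is constant on each triangle. So we may treat each triangle as one edge. This multiplies all moduli by $3^{p-1}$ and changes neither width nor size.
\end{remark}

\section{Consequences of the Karush--Kuhn--Tucker conditions}

Parts (i) and (ii) of the first lemma are standard; see \cite{ap}.

\begin{lemma}[Duality]\label{lem:dual}
Let $u=\Mod_p(\Ga)^{1/p}$.
\begin{itemize}
\item[(i)] Every density satisfies $uL_\rho(\Ga)\le\|\rho\|_p$. Every finitely supported $\lambda:\Ga\to[0,\infty)$ satisfies $\sum\lambda(\ga)\le u\|\sum\lambda(\ga)x_\ga\|_q$.
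\item[(ii)] An admissible $\rho$ is extremal if and only if $\rho^{p-1}$ is a nonnegative combination of vectors $x_\ga$ with $\ell_\rho(\ga)=1$. The vector $\eta^\star=(\rho^\star)^{p-1}/u^p$ is a convex combination of such vectors, and $\|\eta^\star\|_q=1/u$.
\item[(iii)] If $\Delta\subset\Ga$ and $\Mod_p(\Delta)=\Mod_p(\Ga)$, then the size of $\Ga$ is at most $|\Delta|$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), rescale $\rho$, and apply H\"older's inequality to $\langle\rho^\star,\sum\lambda(\ga)x_\ga\rangle$. The criterion in (ii) is the Karush--Kuhn--Tucker condition for the finitely many minimal vectors. The coefficients of $\eta^\star$ add up to $\langle\rho^\star,\eta^\star\rangle=1$. In (iii), $\rho^\star$ is also extremal for $\Delta$. By (ii), each edge with $\rho^\star(e)>0$ lies on a walk of $\Delta$ of $\rho^\star$-length one, so $\|\rho^\star\|_1\le|\Delta|$.
\end{proof}

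The next estimate uses the optimality of $\rho$ together with the usual uniform convexity of $\ell^p$ (compare \cite{bcl}). It applies to the output of the basic algorithm as well.

\begin{proposition}[Stability]\label{prop:stable}
If $\Ga'\subset\Ga$ satisfies \eqref{eq:goal}, then its extremal density $\rho$ satisfies
\begin{equation}\label{eq:stable}
\frac{\|\rho^\star-\rho\|_p}{\|\rho^\star\|_p}\le
\begin{cases}\ep^{1/p}&\text{if }p\ge2,\\[2pt]
\big(\frac{2\ep}{p(p-1)}\big)^{1/2}&\text{if }1<p<2.\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Let $f=\rho^\star-\rho$. Since $\rho^\star$ is admissible for $\Ga'$, we have $\langle\rho^{p-1},f\rangle\ge0$. Hence
\[
R:=\|\rho^\star\|_p^p-\|\rho\|_p^p-p\langle\rho^{p-1},f\rangle\le\ep\|\rho^\star\|_p^p .
\]
If $p\ge2$, then $|z^{p-1}-b^{p-1}|\ge|z-b|^{p-1}$ for $z,b\ge0$. Integrating in $z$ from $b=\rho(e)$ to $\rho^\star(e)$ gives $R\ge\|f\|_p^p$. If $p<2$, put $\rho_z=\rho+zf$ for $0<z<1$, so that $\|\rho_z\|_p\le\|\rho^\star\|_p$. H\"older's inequality gives $\|f\|_p^2\le\|\rho_z\|_p^{2-p}\sum_{f\ne0}\rho_z^{p-2}f^2$. By Taylor's formula,
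\[
R=p(p-1)\int_0^1(1-z)\sum_{f\ne0}\rho_z^{p-2}f^2\,dz\ge\frac{p(p-1)}2\|f\|_p^2\|\rho^\star\|_p^{p-2}.\qedhere
\]
\end{proof}

We will often use the arithmetic-geometric mean inequality in the form
\begin{equation}\label{eq:amgm}
\big(a-(q-1)t\big)_+\,(b+t)^{q-1}\le\Big(\frac{a+(q-1)b}{q}\Big)^q\qquad(a,b,t\ge0).
\end{equation}

\begin{lemma}[Padded densities]\label{lem:pad}
Let $\emptyset\ne\Delta\subset\Ga$ have extremal density $\rho_\Delta$, and put $u=\Mod_p(\Delta)^{1/p}$. Let $s\ge1$, and assume that
\begin{equation}\label{eq:H}
|\Delta|\le s,\qquad\text{or that}\qquad p\ge2\ \text{ and }\ \|\rho_\Delta\|_1\le s .
\end{equation}
Let $n\in[0,\infty)^E$, $t>0$ and $\rho=(n+t)^{q-1}$. Then every positive $a\ge\|n\|_q$ satisfies
\[
L_\rho(\Ga)\,\big(ua-(q-1)st\big)\le a^q .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dual}(ii), the vector $x=a(\rho_\Delta/u)^{p-1}$ can be written as $\sum_{\ga\in\Delta}\lambda(\ga)x_\ga$, with $\lambda\ge0$ of total mass $ua$. Note that $\|x\|_q=a$.

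Suppose that $|\Delta|\le s$. The weights $\lambda'=(\lambda-(q-1)t)_+$ have mass at least $ua-(q-1)st$. Let $x'=\sum\lambda'(\ga)x_\ga$. If $x'(e)>0$, then some walk through $e$ has lost the full weight $(q-1)t$. So $x'\le(x-(q-1)t)_+$, and by \eqref{eq:amgm}
\[
L_\rho(\Ga)\sum\lambda'(\ga)\le\langle x',(n+t)^{q-1}\rangle\le\Big\|\frac{x+(q-1)n}q\Big\|_q^q\le a^q .
\]

In the other case $q-1\le1$. Jensen's inequality, with weights $x^q/a^q$ on the support of $x$, gives
\[
ua\,L_\rho(\Ga)\le\langle x,(n+t)^{q-1}\rangle\le a^q\Big(\frac{\langle x^{q-1},n+t\rangle}{a^q}\Big)^{q-1}\le a^q\Big(1+\frac{st}{ua}\Big)^{q-1},
\]
because $\langle x^{q-1},n\rangle\le a^q$ and $x^{q-1}=a^{q-1}\rho_\Delta/u$. Multiply by $(1-(q-1)st/(ua))_+$ and use \eqref{eq:amgm}.
\end{proof}

\section{An algorithm with an explicit stopping time}

\subsection{Algorithm}
We run two independent routines. The first collects walks. It pads every edge, which steers $\short$ away from walks with many fresh edges. The padding may have a large $p$-norm, so these densities need not give good upper bounds for the modulus. The second routine supplies such bounds. It starts every edge at a tiny value and raises it very quickly when the edge is used repeatedly.

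\begin{algorithm}[ht]
\begin{algorithmic}
\STATE $n_0\leftarrow0\in\R^E$, \ $T_0\leftarrow0$
\FOR{$k=1,2,3,\dots$}
\STATE $\ga_k\leftarrow\short\big((n_{k-1}+k)^{q-1}\big)$, \ $h_k\leftarrow k/w(\ga_k)$
\STATE $n_k\leftarrow n_{k-1}+h_kx_{\ga_k}$, \ $T_k\leftarrow T_{k-1}+h_k$
\ENDFOR
\end{algorithmic}
\caption{Builds the subfamilies $\Ga_k=\{\ga_1,\dots,\ga_k\}$.}\label{rou:walks}
\end{algorithm}

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE $y\leftarrow0\in\R^E$, \ $\tau\leftarrow1$
\FOR{$t=1,2,4,8,\dots$}
\STATE $y\leftarrow y+t|E|^{-1/q}$
\WHILE{$\tau<4t^2$}
\STATE $\ga\leftarrow\short(y^{q-1})$, \ $h\leftarrow t/w(\ga)$
\STATE $y\leftarrow(y^q+qh\,x_\ga\,y^{q-1})^{1/q}$, \ $\tau\leftarrow\tau+h$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\caption{Builds nearly extremal densities.}\label{rou:dens}
\end{algorithm}

In one {\sf iteration}, each routine makes one call. After $k$ iterations put
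\[
\lo_k=\max_{1\le j\le k}\Big(\frac{T_j}{\|n_j\|_q}\Big)^p,\qquad
\up_k=\min_\rho\Big(\frac{\|\rho\|_p}{L_\rho(\Ga)}\Big)^p,
\]
where $\rho$ ranges over the $2k$ densities submitted so far. By Lemma \ref{lem:dual}(i),
\begin{equation}\label{eq:sandwich}
\lo_k\le\Mod_p(\Ga_k)\le\Mod_p(\Ga)\le\up_k .
\end{equation}
The algorithm stops as soon as $\lo_k\ge(1-\ep)\up_k$. It outputs $\Ga'=\Ga_k$ and the extremal density $\rho$ of $\Ga'$.

\begin{theorem}\label{thm:main}
Let $\Ga$ be a family of walks of width $W$ and size $s$, and let $1<p<\infty$ and $0<\ep<1$. However $\short$ breaks ties, the algorithm stops after at most
\[
\min\left\{\left\lceil\frac{6q|E|}{\ep}\right\rceil,\ C_p\,\frac{Ws}{\ep}\log\log(16|E|)\right\}
\]
iterations, where $C_p$ depends only on $p$. Its output satisfies \eqref{eq:goal} and \eqref{eq:stable}.
\end{theorem}

\begin{remark}
Besides its two calls, an iteration takes $O(|E|)$ arithmetic operations and powers. The only convex program is the one solved at the end to obtain $\rho$. By Lemma \ref{lem:dual}(iii), the bound remains true if $s$ is replaced by the cardinality of any Beurling subfamily in the sense of \cite{adgp,ap}. In place of \eqref{eq:stable}, the bounds in \cite{adgp} are $2^{1/q}(p\ep)^{1/p}$ for $p\ge2$ and $2^{1/p}(q\ep)^{1/q}$ for $p<2$.
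\end{remark}

The theorem rests on two propositions, in which the routines are allowed to run forever. Write $\kappa=\log\log(16|E|)\ge1$.

\begin{proposition}\label{prop:walks}
For all $k\ge1$ we have $\lo_k\ge(1-6q|E|/k)\up_k$. Moreover, if $\Delta\subset\Ga$ and $s\ge1$ satisfy \eqref{eq:H}, then
\begin{equation}\label{eq:compete}
\Mod_p(\Ga_k)\ge\lo_k\ge\Big(1-\frac{6qWs}k\Big)\Mod_p(\Delta).
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:dens}
If $s\ge\max\{1,\|\rho^\star\|_1\}$, then $\Mod_p(\Ga)\ge(1-C\kappa Ws/k)\up_k$ for all $k\ge1$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first bound is immediate from Proposition \ref{prop:walks}. For the second, apply \eqref{eq:compete} to $\Delta=\Ga$ if $p\ge2$, and to the subfamily in Definition \ref{def:size} if $p<2$. With Proposition \ref{prop:dens} this gives
\[
\lo_k/\up_k\ge1-\ep/2-(6q+C\kappa)Ws/k,
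\]
which is at least $1-\ep$ once $k\ge2(6q+C\kappa)Ws/\ep$. The properties of the output follow from \eqref{eq:sandwich} and Proposition \ref{prop:stable}.
\end{proof}

\subsection{The subfamily}

\begin{proof}[Proof of Proposition \ref{prop:walks}]
Let $a_j=\|n_j\|_q$, and let $\ell_j>0$ be the length of $\ga_j$ for the density $(n_{j-1}+j)^{q-1}$. Suppose that $u,\beta>0$, $S\ge1$ and $\sigma=(q-1)Su\beta$ satisfy, for $1\le j\le k$,
\begin{equation}\label{eq:two}
a_j\ge\beta\,\frac{j(j+1)}2,\qquad \ell_j\,(ua-\sigma j)\le a^q\quad\text{for all }a>a_{j-1}.
\end{equation}
We claim that then
\begin{equation}\label{eq:claim}
(T_k/a_k)^p\ge(1-6qS/k)\,u^p .
\end{equation}

Since $0\le h_jx_{\ga_j}\le j$, the mean value theorem gives $a_j^q-a_{j-1}^q\le qh_j\ell_j$. For $a\in(a_{j-1},a_j]$ write $j(a)=j$. Then
\[
T_k\ge\int_0^{a_k}\frac{a^{q-1}}{\ell_{j(a)}}\,da .
\]
If $a\ge\beta/4$, the first part of \eqref{eq:two} gives $j(a)\le2\sqrt{a/\beta}$. By the second part, the integrand is then at least $u-2\sigma/\sqrt{\beta a}$. So the interval $[\beta/4,a_k]$ contributes at least
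\[
u(a_k-\beta/4)-4\sigma\sqrt{a_k/\beta}+2\sigma .
\]
On $(0,\beta/4)$ we have $j(a)=1$. By \eqref{eq:two} with $a=\beta/4$, this interval contributes
\[
\frac{(\beta/4)^q}{q\ell_1}\ge\frac{u\beta/4-\sigma}q=\frac{u\beta}4-\frac{u\beta}{4p}-\frac\sigma q\ge\frac{u\beta}4-2\sigma,
\]
since $u\beta/p=\sigma/(qS)\le\sigma$. Adding, and using $a_k\ge\beta k^2/2$, we get
\[
\frac{T_k}{ua_k}\ge1-\frac{4\sigma}{u\sqrt{\beta a_k}}\ge1-\frac{4\sqrt2\,(q-1)S}k .
\]
Bernoulli's inequality now gives \eqref{eq:claim}.

For the first assertion take $u=\up_k^{1/p}$, $\beta=|E|^{-1/p}$ and $S=|E|$, so that $\sigma=(q-1)u|E|^{1/q}$. Step $i$ raises some entry of $n$ by $i$, hence $a_j\ge\beta\|n_j\|_1\ge\beta j(j+1)/2$. For $a>a_{j-1}$, the definition of $\up_k$ gives
\[
u\ell_j\le\|n_{j-1}+j\|_q^{q-1}\le(a+j|E|^{1/q})^{q-1}.
\]
Together with \eqref{eq:amgm}, this proves \eqref{eq:two}.

For \eqref{eq:compete} take $u=\Mod_p(\Delta)^{1/p}$, $\beta=1/(Wu)$ and $S=Ws$, so that $\sigma=(q-1)s$. We may assume that $\lo_k\le u^p$. Then $a_j\ge T_j/u\ge\beta j(j+1)/2$ for $j\le k$, because $h_i\ge i/W$. The second part of \eqref{eq:two} is Lemma \ref{lem:pad}.
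\end{proof}

\subsection{The certificate}

\begin{proof}[Proof of Proposition \ref{prop:dens}]
Let $u=\Mod_p(\Ga)^{1/p}$, so that $u\le\|\rho^\star\|_1\le s$. By {\sf phase} $t$ we mean the while loop of Routine \ref{rou:dens} for that value of $t$. Throughout this phase $t^2\le\tau\le5t^2$. Each call adds at least $t/W$ to $\tau$, so the phase has at most $3Wt$ calls. It is therefore over within the first $6Wt$ iterations. During the phase we follow the quantities
\[
Z=\tau+2st,\qquad F=Z-\langle\rho^\star,y\rangle .
\]
The subscripts $0$ and $1$ denote values at the start and at the end of the phase.

\smallskip\noindent{\em Step 1: $F$ controls the error.}
Let $v\ge u$ be the least value of $\|\rho\|_p/L_\rho(\Ga)$ among the calls of this routine up to the end of phase $t$. A call with $\rho=y^{q-1}$ increases $\|y\|_q^q$ by $qhL_\rho(\Ga)\le q\|y\|_q^{q-1}h/v$. By convexity, it increases $\|y\|_q$ by at most $h/v$. The additions made before the phases have total norm less than $2t$. Hence $\|y\|_q\le2t+\tau/v$ during phase $t$, and by H\"older's inequality
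\begin{equation}\label{eq:F}
u\|y\|_q\le Z,\qquad F\ge\tau(1-u/v)\ge0 .
\end{equation}

\smallskip\noindent{\em Step 2: growth on one edge.}
Let $B$ be the sum of $hx_\ga$ over the calls of the phase. We show that, on every edge,
\begin{equation}\label{eq:edge}
B-(y_1-y_0)\le C\kappa t+(q-1)\,t\log\frac{y_1+t}{y_0+t}.
\end{equation}
Fix an edge $e$. A call replaces $y=y(e)$ by $y'=(y^q+qby^{q-1})^{1/q}\ge y$, where $b=hx_\ga(e)\in[0,t]$.

Cut the calls into consecutive blocks, closing a block as soon as its sum of $b$ reaches $t$. Each sum is less than $2t$. Over a closed block $y^q$ grows by at least $qty^{q-1}$, where $y$ is the value at the start of the block. So $\xi=\log(y/t)$ is replaced by at least $\xi/p+(\log q)/q$. Initially $\xi\ge-(\log|E|)/q$. After $J\ge1$ closed blocks, therefore,
\[
q\xi\ge\log q-p^{-J}\log|E|,
\]
and the right side is nonnegative for some $J\le C\kappa$. Thus the calls that begin with $y<t$ contribute at most $C\kappa t$ to the left side of \eqref{eq:edge}.

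For the remaining calls, the mean value theorem gives $y'-y\ge b(y/y')^{q-1}$, and hence
\[
b-(y'-y)\le(q-1)\,t\log(y'/y).
\]
These bounds telescope. The first such call begins with $y\ge\max\{t,y_0\}\ge(y_0+t)/2$, and \eqref{eq:edge} follows.

\smallskip\noindent{\em Step 3: $F$ controls the logarithm.}
Put $y^\star=Z\eta^\star$ and $g(z)=(z^q-1)/q-(z-1)$. We have $\rho^\star=c\,(y^\star)^{q-1}$ for some $c>0$, and $\langle\rho^\star,y^\star\rangle=Z$. Also $\|y\|_q\le\|y^\star\|_q$ by \eqref{eq:F}. Summing over the support of $\rho^\star$,
\[
\sum\rho^\star y^\star g(y/y^\star)=\frac cq\sum\big(y^q-(y^\star)^q\big)+F\le F .
\]
The function $g$ is convex, nonnegative, and zero only at $1$. So $|z-1|\le Cg(z)$ when $|z-1|\ge1/2$. The vector $d=(|y-y^\star|-y^\star/2)_+$ therefore satisfies
\begin{equation}\label{eq:d}
\langle\rho^\star,d\rangle\le CF .
\end{equation}
Since $y^\star/2-d\le y\le3y^\star/2+d$, the ratio $(y+t)/(y^\star+t)$ and its reciprocal are both at most $2(1+d/t)$. Moreover $y^\star_1\le5y^\star_0$. Using $\log(1+z)\le\log(1/\theta)+\theta z$, for $0<\theta\le1$, we obtain
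\begin{equation}\label{eq:log}
t\log\frac{y_1+t}{y_0+t}\le t\log\frac{20}{\theta^2}+\theta(d_0+d_1).
\end{equation}

\smallskip\noindent{\em Step 4: the recursion.}
Admissibility of $\rho^\star$ gives $\tau_1-\tau_0\le\langle\rho^\star,B\rangle$. Combine this with \eqref{eq:edge}, \eqref{eq:d} and \eqref{eq:log}, taking $\theta$ small in terms of $p$. Then
\[
F_1-F_0\le\langle\rho^\star,B-(y_1-y_0)\rangle\le C\kappa st+\tfrac15(F_0+F_1),
\]
so $F_1\le\frac32F_0+C\kappa st$. The first phase starts with $F\le3s$, and in passing from phase $t$ to phase $2t$ the value of $F$ grows by at most $2st$. Because $\frac32<2$, induction gives $F_1\le C\kappa st$ in every phase. By \eqref{eq:F}, $u/v\ge1-C\kappa s/t$.

If $k\ge6W$, choose the last phase with $6Wt\le k$. Then $t>k/(12W)$ and $\up_k\le v^p$, and Bernoulli's inequality finishes the proof. If $k<6W$, the assertion is trivial once $C\ge6$.
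\end{proof}

\section{Lower bounds for the number of shortest walks}

\subsection{The cost of stopping}
The second bound in Theorem \ref{thm:main} cannot be improved, even if only the value of the modulus is wanted.

\begin{theorem}\label{thm:stop}
Let $m$ be large enough in terms of $p$. Let $W\ge1$ and $s\ge2$ be integers, let $0<\ep\le1/60$, and assume that $Ws/\ep\le\exp((\log m)^{1/3})$. There is a graph with $m$ edges with the following property. Suppose that a deterministic algorithm outputs a number in $[(1-\ep)\Mod_p(\Ga),\Mod_p(\Ga)]$, for every family $\Ga$ on this graph and every implementation of $\short$. Then, on some family of width at most $W$ and size at most $s$, and for some implementation, it makes at least
\[
\frac{1}{1200\log p}\cdot\frac{Ws}\ep\,\log\log m
\]
calls.
\end{theorem}

\begin{proof}
We answer the calls in a way that fits two families, one of small size and one of noticeably larger modulus. We use the convention of Remark \ref{rem:flower}.

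\smallskip\noindent{\em The graph.}
Define, in this order,
\begin{gather*}
J=\Big\lfloor\frac{\log\log m}{2\log p}\Big\rfloor,\qquad d=\Big\lfloor\frac1{3\ep}\Big\rfloor,\qquad\theta=\frac1d,\qquad r=\Big\lfloor\frac{Wsd}{36}\Big\rfloor,\qquad n=rJ+\lceil8q\rceil,\\
D=dWn,\qquad\delta_0=\frac1{1+Dn^{q-1}},\qquad g=\Big\lceil\frac{8\theta}{W\delta_0}\Big\rceil,\qquad h=1+\lceil(rg)^{q-1}\rceil,\\
c_J=gh,\qquad c_{i-1}=2\lceil(WJc_i/\ep)^p\rceil\quad(i=J,\dots,1).
\end{gather*}
Then $d\ge\max\{20,1/(4\ep)\}$ and $r\ge Ws/(288\ep)$. So it suffices to force $rJ$ calls.

The coordinates consist of a {\sf core} $Q$ with $D$ elements, $n+rg$ {\sf spokes}, and $r$ {\sf pools} with $c_0$ elements each. All of $r,n,D,g,h$ are at most $(JWs/\ep)^C$. The recursion for $c_i$ then shows that the logarithm of the number of coordinates is at most $Cp^J\log(JWs/\ep)\le C(\log m)^{5/6}$. So the graph has at most $m$ edges, and we add unused edges to reach $m$.

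\smallskip\noindent{\em The answers.}
Each pool $P_0$ carries a chain $P_0\supset\dots\supset P_j$ with $|P_i|=c_i$. Initially $j=0$, and the pool is {\sf open} while $j<J$. A {\sf tail} of an open pool is a set $T\subset P_0$ that has $c_i$ elements in $P_{i-1}\setminus P_i$ for $1\le i\le j$, and $c_{j+1}$ elements in $P_j$. At any moment, the {\sf candidates} are:
\begin{itemize}
\item[(a)] the vectors $\one_Q+\one_{\{e\}}$, where $e$ is a spoke;
\item[(b)] the vectors $\one_{Q'}+W\one_T$, where $Q'\subset Q$ has $(1-\theta)D$ elements and $T$ is a tail of an open pool;
\item[(c)] all previous answers.
\end{itemize}
We answer each call with a shortest candidate. If it is a new vector of type (b), we extend the chain of its pool by $P_{j+1}=T\cap P_j$. Thus each tail that has been used contains the last set of its chain from then on.

Removing the elements of $P_{j+1}$ from a tail of the extended chain leaves a tail of the old chain. Hence every candidate dominates some candidate of each earlier moment. In particular, a repeated call can be given the same answer, and we do so. It also follows that our answers are valid for any family that contains them, provided that each of its members dominates a current candidate.

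Let the algorithm run until it stops or has made $rJ-1$ calls. At least one pool is still open.

\smallskip\noindent{\em A family of large modulus.}
Let $\Ga^+$ consist of all current candidates. Let $\eta$ be the average of those of type (b) for one open pool. It equals $1-\theta$ on $Q$. In each of at most $J$ parts of the pool, the tail is a uniformly random $c_i$-subset of a set with $N\ge c_{i-1}/2$ elements. On such a part, $\eta$ has $q$-norm $Wc_iN^{-1/p}\le\ep/J$. Since $\theta\ge3\ep$, we get $\|\eta\|_q\le(1-2\ep)D^{1/q}$. By Lemma \ref{lem:dual}(i),
\begin{equation}\label{eq:plus}
(1-\ep)\Mod_p(\Ga^+)>D^{1-p}.
\end{equation}

\smallskip\noindent{\em A family of small size.}
Choose $n$ vectors of type (a), including all those given as answers, and call them {\sf plain}. In the last set of each chain choose $g$ disjoint sets of $h-1$ elements. Match these $rg$ sets $H$ with the $rg$ remaining spokes $e$, and call the vectors $\one_Q+\one_{\{e\}}+\one_H$ {\sf hidden}. Let $\Ga$ consist of the plain vectors, the hidden vectors and the answers of type (b). Its width is at most $W$, and our answers are valid for it.

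Put $\delta=1/(1+D(n+rgh^{1-p})^{q-1})$. Since $rgh^{1-p}\le1$ and $n\ge8q$,
\[
\delta_0/2\le\delta\le\delta_0\le1/D=\theta/(Wn).
\]
Let $\rho$ be $(1-\delta)/D$ on $Q$, $\delta$ on the spokes of plain vectors, $\delta/h$ on each of the sets $\{e\}\cup H$, and zero elsewhere. Plain and hidden vectors have length one. An answer of type (b) contains the $g$ sets $H$ of its pool, so its length is at least
\[
(1-\theta)(1-\delta)+Wg(h-1)\delta/h\ge1-2\theta+Wg\delta_0/4\ge1 .
\]
By the choice of $\delta$,
\[
\rho^{p-1}=\delta^{p-1}\sum_{x\text{ plain}}x+(\delta/h)^{p-1}\sum_{x\text{ hidden}}x .
\]
Lemma \ref{lem:dual}(ii) shows that $\rho$ is extremal, both for $\Ga$ and for the plain and hidden vectors alone. These all dominate $\one_Q$, so
\begin{equation}\label{eq:minus}
\Mod_p(\Ga)\le D^{1-p}.
\end{equation}
Next, $g\delta_0\le9\theta/W$, and therefore
\[
\|\rho\|_1\le1+n\delta+rg\delta\le1+\theta+s/4\le s .
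\]
If $p<2$, a single plain vector has modulus $(D+1)^{1-p}\ge(1-\ep/2)D^{1-p}$, because $D\ge8d\ge2/\ep$. So in all cases $\Ga$ has size at most $s$.

By \eqref{eq:plus} and \eqref{eq:minus}, no output is correct for both $\Ga$ and $\Ga^+$. Hence the algorithm has not stopped, and on $\Ga$ it makes at least $rJ$ calls.
\end{proof}

\subsection{The cost of finding the subfamily}
Inequality \eqref{eq:compete} is also sharp, and here the loss is an absolute constant.

\begin{theorem}\label{thm:find}
Let $W,s,k$ be positive integers with $Ws\ge2$ and $k\ge qWs$. There is a graph with the following property. For every randomized algorithm making $k$ calls, there are a family $\Ga$ of width at most $W$, in which some $s$ walks have the full modulus, and an implementation of $\short$, such that the family $\Ga'$ of returned walks satisfies
\[
\Mod_p(\Ga')\le\Big(1-\frac{qWs}{50k}\Big)\Mod_p(\Ga)
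\]
with probability at least $1/2$.
\end{theorem}

The proof needs a moment estimate.

\begin{lemma}\label{lem:moment}
Let $r\ge2$ and $k\ge qr$ be integers, and let $X$ be $r/k$ times a binomial variable with parameters $k$ and $1/r$. Then $(\bE X^q)^{p-1}\ge1+qr/(40k)$.
\end{lemma}

\begin{proof}
Suppose that $q<2$. The binomial variable has variance $V\ge1/2$ and fourth central moment at most $V+3V^2\le5V^2$. By H\"older's inequality, $(\bE|X-1|)^2\ge\operatorname{Var}(X)/5\ge r/(10k)$. The inequalities of Jensen and Pinsker give
\[
(p-1)\log\bE X^q\ge\bE(X\log X)\ge\tfrac12(\bE|X-1|)^2\ge\frac{qr}{40k}.
\]

For $q\ge2$ let $J=\lfloor q/2\rfloor\ge q/4$. Expanding the power gives $\bE X^{2J}=\bE\,r^{2J-N}$, where $N$ counts the distinct values among $2J$ independent uniform elements of $\{1,\dots,k\}$. Let $N'$ count the distinct values among the first $J$, so that $\bE N'\ge J/2$. Each later element that repeats one of these values adds one to $2J-N$. By Jensen's inequality,
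\[
\bE X^{2J}\ge\bE\Big(1+\frac{(r-1)N'}k\Big)^J\ge\Big(1+\frac{qr}{16k}\Big)^J .
\]
Since $\bE X=1$, the quantity $(\bE X^a)^{1/(a-1)}$ is nondecreasing in $a>1$. So $(\bE X^q)^{p-1}\ge(1+qr/(16k))^{1/2}\ge1+qr/(40k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:find}]
Put $r=Ws$ and $\alpha=1/(2kr)$, and fix a small $\delta>0$. The coordinates are $\{1,\dots,d\}\times\mathbb Z_r$, with $d$ large. To a word $v\in\mathbb Z_r^d$ assign the vector $x_v$ that equals $W$ at the points $(i,v_i)$ and is zero elsewhere. There is a list $U$ of at least $k$ words such that:
\begin{itemize}
\item[(a)] every open half-space that contains $x_v$ for more than a fraction $\alpha$ of all words contains $x_v$ for some $v$ in $U$;
\item[(b)] for any $k$ entries $v^1,\dots,v^k$ in different places of $U$, each element of $\mathbb Z_r^k$ equals $(v^1_i,\dots,v^k_i)$ for at least $(1-\delta)r^{-k}d$ values of $i$.
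\end{itemize}
Indeed, by the net theorem of Haussler and Welzl \cite{hw}, a sample of $O((N/\alpha)\log(N/\alpha))$ independent points from a distribution on $\R^N$ meets all half-spaces of measure greater than $\alpha$, with probability at least $1/2$. So a list of $R=O_{k,r}(d\log d)$ random words satisfies (a) with that probability. By Hoeffding's inequality, (b) fails with probability at most $(Rr)^k\exp(-2\delta^2r^{-2k}d)$, which tends to zero as $d\to\infty$.

Now take a uniformly random word $v$, and its $r$ shifts $v+(j,\dots,j)$. Split the shifts into $s$ groups of $W$, and average the vectors in each group. This gives $s$ {\sf hidden} vectors with entries $0$ and $1$, whose mean is the constant vector $1/s$. Let $\Ga$ consist of these and the vectors of $U$. All its members have length one for the constant density $1/(Wd)$. By Lemma \ref{lem:dual}(ii), this density is extremal, the hidden vectors have the full modulus, and $\eta^\star=1/s$.

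Let $\short$ return the first shortest entry of $U$, unless a hidden vector is strictly shorter. Fix the random choices of the algorithm, and consider its $k$ calls when it is run on $U$ alone. These do not depend on $v$. The run on $\Ga$ is the same unless, at one of these calls, a hidden vector is strictly shorter than all of $U$. In that case so is one of the shifts. Each shift is uniform, so by (a) this has probability at most $kr\alpha=1/2$. Averaging, we can fix $v$ so that, with probability at least $1/2$, the family $\Ga'$ lies among $k$ entries $v^1,\dots,v^k$ of $U$.

For a probability vector $\mu$, write $\sum_l\mu_lx_{v^l}=X_\mu/s$. By (b), the average of $X_\mu^q$ over all coordinates is at least $(1-\delta)\bE(r\sum_l\mu_l\xi_l)^q$, where the $\xi_l$ are independent Bernoulli variables of mean $1/r$. This expectation is convex and symmetric in $\mu$, so it is least for uniform $\mu$. By Lemmas \ref{lem:dual}(ii) and \ref{lem:moment},
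\[
\frac{\Mod_p(\Ga')}{\Mod_p(\Ga)}\le\max_\mu\frac{\|1\|_q^p}{\|X_\mu\|_q^p}\le\frac{(1-\delta)^{1-p}}{1+qr/(40k)} .
\]
For small $\delta$ this is at most $1-qr/(50k)$.
\end{proof}

\section{Examples}

\subsection{Connecting families}
Let $\Ga$ consist of all walks between two distinct vertices $a$ and $b$. The indicator of the edges at $a$ is admissible, so $\|\rho^\star\|_1\le|E|^{1/q}\deg(a)^{1/p}$. For $p=2$ the modulus is the effective conductance. By \eqref{eq:compete}, in any connected graph the first $O(\sqrt{|E|\deg(a)}/\ep)$ paths of Routine \ref{rou:walks} carry all but a fraction $\ep$ of it.

The size can be far smaller than this. The choked graph of \cite{adgp} is the complete graph on $\{1,\dots,N-1\}$ with the extra edge $\{1,N\}$. Take $a=2$, $b=N$, $p=2$, and put $z=2/(N+1)$. Then $\rho^\star$ equals $1-z$ on $\{1,N\}$, $z$ on $\{1,2\}$, $z/2$ on the other edges at $1$ or $2$, and zero elsewhere. So the size is at most $3$, although $N-2$ walks are needed to carry the full modulus. The algorithm stops after $O(\ep^{-1}\log\log N)$ iterations.

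\subsection{The basic algorithm on six edges}
In this example and the next, $\ep\le1/4$, and the first call, with $\rho=0$, returns the walk with fewest hops. Given $n$, let $B=4n$ and
\[
x_0=(1,0),\qquad x_j=\big(j/(2n),\,B^{n-j}\big)\quad(1\le j\le n).
\]
Multiplying by $2n$ makes these vectors integral and does not affect the run. Put $y_0=0$ and $y_j=(1-j/(2n))B^{j-n}$, which increases with $j$. By Lemma \ref{lem:dual}(ii), the extremal density of $\{x_0,\dots,x_j\}$ is $(1,y_j)$. For $i>j$, it gives $x_i$ a length between $i/(2n)$ and $i/(2n)+1/(4n)$. So $x_{j+1}$ is the unique shortest walk, and its length is at most $3/4$. The basic algorithm therefore adds all $n+1$ walks, and its number of steps has no bound in terms of $|E|$, $p$ and $\ep$. Ours is at most $\lceil36q/\ep\rceil$.

\subsection{The basic algorithm when three walks suffice}
This example is in the spirit of \cite[Theorem 2]{gw}. Take the indicator vectors of
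\[
\{b_1,b_2\},\quad\{b_1,z_1,z_2\},\quad\{b_2,z_3,z_4\},\quad\{z_1,z_2,z_3,z_4\}\cup P_j\quad(1\le j\le n),
\]
where the $P_j$ are disjoint sets of $L=\lceil4n^{q-1}\rceil$ new coordinates. The density that is $1/2$ on the $b_i$, $1/4$ on the $z_i$ and zero elsewhere is extremal for the first three walks and admissible for all. So $W=1$ and $s\le3$.

Suppose that the basic algorithm holds the first walk and $j<n$ of the long ones. Its density is $1/2$ on the $b_i$ and $\zeta$ on the $z_i$, where $\zeta=0$ if $j=0$ and $\zeta=1/(4+Lj^{1-q})\le1/8$ otherwise. An unused long walk has length $4\zeta\le1/2$, whereas the second and third walks have length $1/2+2\zeta>4\zeta$. So all $n$ long walks are added. This takes on the order of $|E|^{1/q}$ steps, against $O_p(\ep^{-1}\log\log|E|)$ in Theorem \ref{thm:main}.

\section{Conclusion}

On large graphs, the number of shortest walks that a deterministic algorithm needs to approximate the modulus is of exact order $Ws\,\ep^{-1}\log\log|E|$, for every fixed $1<p<\infty$. Finding a good subfamily, without a certificate, takes on the order of $qWs/\ep$. Two questions remain. We do not know whether randomization can remove the double logarithm. We also have not determined the exact order when $Ws/\ep$ is as large as a power of $|E|$, a range in which cutting-plane methods eventually take over.

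\end{document}
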